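\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\dmin}{d_{\min}}
\newcommand{\dmax}{d_{\max}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{Adversarial Examples in Random ReLU Networks via Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bartlett, Bubeck and
Cherapanamjeri (2021) that one gradient step, of relative size
$O(1/\sqrt d)$, reverses the sign of a constant-depth ReLU network with
gaussian weights and input dimension $d$. Earlier analyses of this step
show that the network is nearly linear. We use the monotonicity of the
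ReLU instead, to show that each layer retains a constant fraction of the
effect of the step. The theorem follows by applying this one estimate to
every layer. There are no $\varepsilon$-nets, no case distinctions between
widths, and no bounds on the number of neurons that change state. The
proof recovers the full quantitative statement and removes its dependence
on the largest width.
\end{abstract}

\section{Introduction and Main Result}

A small change to the input of a neural network can reverse its
prediction~\cite{szegedy}, and a popular explanation is that networks
behave like high-dimensional linear functions~\cite{gss}. For ReLU networks
with random weights, this explanation was made rigorous by Daniely and
Schacham~\cite{ds} when the widths decrease rapidly, by Bubeck,
Cherapanamjeri, Gidel and Tachet des Combes~\cite{bcgt} for two layers, and
by Bartlett, Bubeck and Cherapanamjeri~\cite{bbc} for any constant depth.
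The last of these proofs controls the gradient throughout a ball, using
$\varepsilon$-nets at the narrowest layers and union bounds over
activation patterns.

Two other approaches have appeared since. Montanari and Wu~\cite{mw} use
gaussian conditioning and empirical process theory to prove near-linearity
in the gradient direction alone. They allow general activations and
arbitrarily wide layers, but beyond two layers their bound on the success
probability is asymptotic. Daniely~\cite{daniely} gives a short
isoperimetric proof that adversarial examples exist, even in convolutional
networks; it does not show that a gradient step finds them. Daniely and
Mehalel~\cite{dm} analyze the gradient step in convolutional networks with
smooth activations, again by controlling the gradient in a ball.

This paper proves the main theorem of~\cite{bbc} without establishing
near-linearity. The starting point is an observation about one neuron. If
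its input $s$ is pushed in the direction of its outgoing weight $a$, its
contribution cannot decrease:
\begin{equation}\label{eq:mono}
  a\,\sigma(s+ta)\ \ge\ a\,\sigma(s)\qquad\text{for all }t\ge0,
  \qquad\text{where }\sigma(s)=\max\{s,0\}.
\end{equation}
If $s$ and $a$ are positive, the gain is exactly $ta^2$. We will see that,
apart from a term that acts as noise, a step up the gradient gives such a
push to every active neuron. So it is enough to find a constant fraction of
the neurons that gain the full amount; by~\eqref{eq:mono}, the rest can be
ignored.

To state the result, fix $\ell\ge1$ and widths $d_0=d,d_1,\dots,d_\ell$,
and put $d_{\ell+1}=1$. With $\sigma$ acting coordinatewise, let
\begin{equation}\label{eq:net}
  f(x)=W_{\ell+1}\,\sigma(W_\ell\,\sigma(\cdots\sigma(W_1x)\cdots)),
\end{equation}
where the matrices $W_i\in\R^{d_i\times d_{i-1}}$ are independent and have
independent $\mathcal N(0,1/d_{i-1})$ entries. Write $\dmin$ and $\dmax$
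for the least and greatest of $d_0,\dots,d_\ell$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let
$\delta\in(0,1/2]$, suppose that $\dmin\ge C^\ell\log(1/\delta)$, and fix
$x\ne0$. With probability at least $1-\delta$, the network $f$ is
differentiable at $x$, both $f(x)$ and $\nabla f(x)$ are nonzero, and the
point
\[
  y=x+\eta\nabla f(x),\qquad
  \eta=-2\cdot15^\ell\,\frac{f(x)}{\norm{\nabla f(x)}^2},
\]
satisfies
\[
  \sign f(y)=-\sign f(x),\qquad |f(y)|\ge|f(x)|,\qquad
  \frac{\norm{\eta\nabla f(x)}}{\norm x}
  \le 10\cdot15^\ell\sqrt{\frac{\log(1/\delta)}{d}}.
\]
\end{theorem}

Theorem~1.1 of~\cite{bbc} assumes
$\dmin\ge(C_1\ell\log\dmax)^{C_2\ell}\log(1/\delta)$ and bounds the
relative size of the step by $C_3^\ell\sqrt{\log(1/\delta)/d}$. It follows
from Theorem~\ref{thm:main} with $C_1=2C$, $C_2=1$ and
$C_3=150$.\footnote{The statement in~\cite{bbc} is written for
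$\delta\in(0,1)$, but it has to be read with $\dmax\ge2$ and $\delta$
bounded away from $1$. Otherwise its hypothesis admits a hidden layer of
width one, and then $f$ never takes both signs. Our cutoff $1/2$ can be
replaced by any constant below $1$: apply the theorem with $\delta=1/2$ and
enlarge the constants.}

The proof follows the images of $x$ and $y$ through the network and shows
that their difference stays correlated with the backpropagated gradient.
Two of its ingredients are known, and we include their short proofs.
Lemma~\ref{lem:gauss} is a form of the sign symmetrization of Hanin and
Nica~\cite[Proposition~2]{hn} and of~\cite[Lemma~2.1]{bbc}.
Lemma~\ref{lem:decomp} is a form of the gaussian conditioning decomposition
of Montanari and Wu~\cite[Section~3]{mw}. It splits the input to a layer
into a push as in~\eqref{eq:mono} and a vector in a random plane. Our
contribution is the way these two parts are handled. The push needs only
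monotonicity, and the planar part needs only a maximal inequality for a
random walk (Lemma~\ref{lem:lip}). Together they give a one-sided estimate
for a single layer (Lemma~\ref{lem:layer}), whose conclusion has the same
form as its hypothesis and can therefore be iterated.

The argument does not give the uniform bound on gradient changes that is an
intermediate step in~\cite{bbc}, and we do not revisit the separate result
there that very deep networks can be almost constant. It would be
interesting to know whether the factors $C^\ell$ and $15^\ell$ can be made
polynomial in $\ell$, and whether monotonicity helps with convolutional
ReLU networks, for which the gradient step is left open in~\cite{dm}.

\section{Proof of Main Theorem}

A random vector or matrix is \emph{standard} if its entries are independent
$\mathcal N(0,1)$ variables. All functions are Borel measurable, and we
ignore events of probability zero. Besides elementary properties of
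gaussians, we use two textbook inequalities.
\begin{itemize}
\item \emph{Chernoff's bound.} If $X_1,\dots,X_m$ are independent copies of
a variable $X$ with $\E X>0$ and with a finite moment generating function
near $0$, then $\P\{\sum_jX_j\le0\}\le e^{-cm}$, where $c>0$ depends only
on the law of $X$. (Indeed, $\E e^{-\lambda X}<1$ for small $\lambda>0$.)
\item \emph{L\'evy's inequality}~\cite[Proposition~2.3]{lt}. If
$S_1,\dots,S_m$ are the partial sums of independent symmetric random
vectors, then $\P\{\max_k\norm{S_k}>t\}\le2\,\P\{\norm{S_m}>t\}$ for all
$t>0$.
\end{itemize}

Until Section~\ref{sec:end} we study a single layer. Fix $x\in\R^n$ with
$n\ge2$, and let $W\in\R^{m\times n}$ and $a\in\R^m$ be independent and
standard. Think of $a$ as the gradient at the output of the layer. Define
\begin{equation}\label{eq:layer}
  D=\diag\big(\mathbf 1\{(Wx)_j>0\}\big),\qquad
  b=\frac{Da}{\norm{Da}},\qquad g=W^\top b,
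\end{equation}
with the convention that $b=a/\norm a$ if $D=0$. In either case
$W^\top Da=\norm{Da}\,g$, so $g$ is a rescaling of the gradient at the
input of the layer. With this scaling, $g$ can play the role of $a$ for the
preceding layer.

\begin{lemma}\label{lem:gauss}
The vector $g$ is standard.
\end{lemma}

\begin{proof}
Let $w_j$ be the rows of $W$ and $s_j=\sign a_j$, so that
$g=\sum_j|b_j|\,s_jw_j$. Condition on $D$ and on $|a_1|,\dots,|a_m|$. This
fixes the $|b_j|$, whose squares sum to $1$. The $w_j$ are now independent
gaussians restricted to half-spaces through the origin (unrestricted if
$x=0$), and the $s_j$ are independent uniform signs, independent of the
rows. Hence the vectors $s_jw_j$ are independent and standard, and $g$ is
standard.
\end{proof}

\subsection{Reduction to Two Dimensions}

The perturbed input to the layer will depend on $(W,a)$, but only through
$g$. The image of any such input has a simple form.

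\begin{lemma}\label{lem:decomp}
Suppose that $x\ne0$, put $e=x/\norm x$, and let $y\in\R^n$ be a function
of $g$. Define
\[
  \theta^0=(\norm x,0),\qquad
  \theta=\big(\inp ye,\ \norm{y-\inp ye e}\big),\qquad\text{so that }
  \norm{\theta-\theta^0}=\norm{y-x}.
\]
On an enlarged probability space there are a standard matrix
$V\in\R^{m\times2}$, independent of $a$, and a real random variable $\beta$
such that
\[
  Wx=V\theta^0\qquad\text{and}\qquad Wy=V\theta+\beta b.
\]
\end{lemma}

\begin{proof}
Write $y=\theta_1e+\theta_2u$, where $u$ is a unit vector orthogonal to $e$
and is a function of $g$. Let $z=We$ and $G=W(I-ee^\top)$. Then $G$ is
independent of $(z,a)$, the unit vector $b$ is a function of $(z,a)$, and
$g=\inp zb e+G^\top b$. Given $(z,a)$, the jointly gaussian arrays
$G^\top b$ and $(I-bb^\top)G$ are uncorrelated, hence independent.
Conditioning also on $g$ therefore fixes $u$ without changing the law of
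$(I-bb^\top)G$. So, given $(z,a,g)$,
\[
  (I-bb^\top)Wu=(I-bb^\top)Gu\sim\mathcal N(0,I-bb^\top).
\]
Take a new independent variable $\zeta\sim\mathcal N(0,1)$ and set
$\xi=(I-bb^\top)Wu+\zeta b$. Then $\xi$ is standard and independent of
$(z,a)$, and $Wu-\xi$ is a multiple of $b$. Let $V$ have columns $z$ and
$\xi$.
\end{proof}

The point $\theta$ may depend on $(V,a)$, so we want a bound that is
uniform in $\theta$. In the plane this is easy, because the neurons can be
sorted by angle.

\begin{lemma}\label{lem:lip}
Let $V\in\R^{m\times2}$ and $a\in\R^m$ be independent and standard, and let
$t>0$. With probability at least $1-2e^{-t^2/8}$, the function
$\varphi(\theta)=\inp a{\sigma(V\theta)}$ is $t\norm a$-Lipschitz on the
half-plane $H=\{\theta\in\R^2:\theta_1>0\}$.
\end{lemma}

\begin{proof}
Order the rows $v_j$ of $V$ by their polar angle in $(-\pi,\pi]$. Let $S_k$
be the sum of the first $k$ of the vectors $a_jv_j$ in this order, with
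$S_0=0$. Off finitely many lines, $\nabla\varphi(\theta)$ is the sum of
$a_jv_j$ over the rows with $\inp{v_j}\theta>0$. If $\theta\in H$ has angle
$\psi$, these are the rows with angle in
$(\psi-\pi/2,\psi+\pi/2)\subset(-\pi,\pi)$. They are consecutive, so
$\nabla\varphi(\theta)$ is a difference of two of the $S_k$. Since
$\varphi$ is continuous and piecewise linear and $H$ is convex, $\varphi$
is $2\max_k\norm{S_k}$-Lipschitz on $H$.

Apply L\'evy's inequality to the signs of the $a_j$, conditionally on $V$
and on $|a_1|,\dots,|a_m|$, and then average. This gives
\[
  \P\Big\{2\max_k\norm{S_k}>t\norm a\Big\}
  \le2\,\P\big\{\norm{V^\top a}>t\norm a/2\big\}=2e^{-t^2/8},
\]
because $V^\top a/\norm a$ is a standard vector in $\R^2$.
\end{proof}

\subsection{Preservation of Alignment by One Layer}

Call a triple of vectors $(x,y,g)$ \emph{$K$-aligned} if
\[
  \inp xy>0\qquad\text{and}\qquad\inp g{y-x}\ge K\norm{y-x}.
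\]

\begin{lemma}\label{lem:layer}
In the setting of~\eqref{eq:layer}, let $y\in\R^n$ be a function of $g$,
put $x'=\sigma(Wx)$ and $y'=\sigma(Wy)$, and fix $0<K\le\sqrt m/2$. With
probability at least $1-5e^{-cK^2}$, where $c>0$ is an absolute constant,
the following implication holds: if $(x,y,g)$ is $K$-aligned, then
$(x',y',a)$ is $(K/50)$-aligned and
\begin{equation}\label{eq:gain}
  \inp a{y'-x'}\ \ge\ \tfrac1{15}\,\norm{Da}\,\inp g{y-x}.
\end{equation}
\end{lemma}

\begin{proof}
If $x=0$ the implication is vacuous. Otherwise take
$V,\theta^0,\theta,\beta$ from Lemma~\ref{lem:decomp}, and let $P$ be the
set of $j$ for which $a_j$, $V_{j1}$ and $V_{j2}$ are all positive. With
the stated probability,
\begin{equation}\label{eq:good}
  \norm a\ge\frac{\sqrt m}2,\qquad
  \norm V_F\le2\norm a,\qquad
  \sum_{j\in P}a_j^2\ge\frac{\norm a^2}9,\qquad
  \varphi\text{ is }\frac{K\norm a}{30}\text{-Lipschitz on }H.
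\end{equation}
The first three follow from Chernoff's bound, since the variables
$a_j^2-\frac14$, $\,4a_j^2-V_{j1}^2-V_{j2}^2$ and
$a_j^2(\mathbf 1\{j\in P\}-\frac19)$ have means $\frac34$, $2$ and
$\frac18-\frac19$, and $m\ge K^2$. The fourth is Lemma~\ref{lem:lip}.

The rest of the proof is deterministic. Assume~\eqref{eq:good} and that
$(x,y,g)$ is $K$-aligned. With $q=\inp g{y-x}$, this means that
$\theta\in H$ and $K\norm{\theta-\theta^0}\le q$. Since $\theta_2\ge0$,
both $(V\theta^0)_j$ and $(V\theta)_j$ are positive for every $j\in P$. In
particular $D_{jj}=1$ on $P$, so $\norm a/3\le\norm{Da}\le\norm a$.

\medskip\noindent\emph{The size of the push.}
We have $V^\top Da=\nabla\varphi(\theta^0)$, so the Lipschitz bound gives
$\norm{V^\top b}\le K/10$. Also
$q=\inp b{W(y-x)}=\inp{V^\top b}{\theta-\theta^0}+\beta$. Hence
\[
  0\le 0.9\,q\le\beta\le1.1\,q.
\]

\noindent\emph{The gain.}
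Each $\beta b_j$ is a nonnegative multiple of $a_j$. By~\eqref{eq:mono},
every term in the first sum below is nonnegative, and we keep only those
with $j\in P$:
\[
  \inp a{y'}-\varphi(\theta)
  =\sum_{j=1}^m a_j\Big(\sigma\big((V\theta)_j+\beta b_j\big)
     -\sigma\big((V\theta)_j\big)\Big)
  \ge\frac\beta{\norm{Da}}\sum_{j\in P}a_j^2
  \ge\frac{q\norm a}{10}.
\]
Since $\inp a{x'}=\varphi(\theta^0)$ and
$|\varphi(\theta)-\varphi(\theta^0)|\le q\norm a/30$, we obtain
$\inp a{y'-x'}\ge q\norm a/15$, which implies~\eqref{eq:gain}.

\medskip\noindent\emph{The new alignment.}
The vectors $x'$ and $y'$ are nonnegative, and both are positive on the
nonempty set $P$, so $\inp{x'}{y'}>0$. Finally, $\sigma$ is $1$-Lipschitz
and $K\le\norm a$, so
\[
  K\norm{y'-x'}\le K\norm V_F\norm{\theta-\theta^0}+K\beta
  \le3.1\,q\norm a\le50\,\inp a{y'-x'}.\qedhere
\]
\end{proof}

\subsection{Iterating over the Layers}\label{sec:end}

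\begin{proof}[Proof of Theorem~\ref{thm:main}]
The conclusion is unaffected when $x$ or a weight matrix is multiplied by a
positive constant, so assume that $\norm x=1$ and that every $W_i$ is
standard. Write $L=\log(1/\delta)$.

Let $x_0=x$ and $x_i=\sigma(W_ix_{i-1})$. Let $g_\ell=W_{\ell+1}^\top$ and,
for $i=\ell,\dots,1$, let $(D_i,g_{i-1})$ be the pair $(D,g)$
that~\eqref{eq:layer} associates with $(x,W,a)=(x_{i-1},W_i,g_i)$. Define
\[
  y=y_0=x-2\cdot15^\ell\,\frac{\inp{g_0}x}{\norm{g_0}^2}\,g_0,\qquad
  y_i=\sigma(W_iy_{i-1}),\qquad K_i=\frac{\sqrt{\dmin}}{2\cdot50^i}.
\]

We first check that Lemma~\ref{lem:layer} applies to each layer. Each $g_i$
is standard and independent of $(W_1,\dots,W_i)$. This is clear for
$i=\ell$, and it passes from $i$ to $i-1$ by Lemma~\ref{lem:gauss}, applied
conditionally on $W_1,\dots,W_{i-1}$. Under the same conditioning,
$x_{i-1}$ and $D_1,\dots,D_{i-1}$ are fixed. Thus $g_0$ is a function of
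$g_{i-1}$, and hence so is $y_{i-1}$. So Lemma~\ref{lem:layer} applies
conditionally to layer $i$, with $y_{i-1}$ as its perturbed input and with
$K=K_{i-1}$.

Let $\mathcal E$ be the event that all $\ell$ resulting implications hold,
and that
\[
  -\sqrt{6L}\le\inp{g_0}x<0\qquad\text{and}\qquad\norm{g_0}\ge\sqrt d/2.
\]
Since $g_0$ is standard, the first condition holds with probability at
least $\frac12-e^{-3L}$, and the second fails with probability at most
$e^{-cd}$, as in~\eqref{eq:good}. For $C$ large enough, the width
assumption and $\delta\le1/2$ give
\[
  \P(\mathcal E)\ge\frac12-\delta^3-6\ell\,e^{-c\,\dmin/2500^\ell}
  \ge\frac12-\delta^3-6\ell\,\delta^{6\ell}\ge\frac{1-\delta}2.
\]

Suppose that $\mathcal E$ occurs. Then, again for $C$ large enough,
\[
  \norm{y-x}=2\cdot15^\ell\,\frac{|\inp{g_0}x|}{\norm{g_0}}
  \le10\cdot15^\ell\sqrt{L/d}<1.
\]
So $\inp xy>0$. Moreover $y-x$ is a positive multiple of $g_0$ and
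$\norm{g_0}\ge K_0$, so $(x_0,y_0,g_0)$ is $K_0$-aligned. By induction,
$(x_i,y_i,g_i)$ is $K_i$-aligned for every $i\le\ell$. In particular no
$x_i$ is zero. Hence no $D_i$ is zero and, almost surely, no coordinate of
any $W_ix_{i-1}$ vanishes. Thus $f$ agrees with a linear function in some
neighborhood of $x$, and
\[
  \nabla f(x)=W_1^\top D_1\cdots W_\ell^\top D_\ell\,g_\ell=\Lambda g_0,
  \qquad f(x)=\Lambda\inp{g_0}x<0,\qquad
  \text{where }\Lambda=\prod_{i=1}^\ell\norm{D_ig_i}>0.
\]
This shows that $y$ is the point in the statement of the theorem. Chaining
the $\ell$ inequalities~\eqref{eq:gain},
\[
  f(y)-f(x)=\inp{g_\ell}{y_\ell-x_\ell}
  \ge15^{-\ell}\Lambda\inp{g_0}{y-x}=-2f(x).
\]
Therefore $f(y)\ge-f(x)>0$, and the conclusion of the theorem holds on
$\mathcal E$.

Finally, replacing $W_{\ell+1}$ by $-W_{\ell+1}$ preserves the law of the
weights, negates $f$ and $g_0$, and leaves $y$ unchanged. So the conclusion
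also holds on the image of $\mathcal E$ under this map. That event has the
same probability as $\mathcal E$, and is disjoint from it because
$\inp{g_0}x>0$ there. Together the two events have probability at least
$1-\delta$.
\end{proof}

\end{document}
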